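# The Hop Parameter in Connected Submodular Function Maximization: A Logarithmic Approximation and a Time–Ratio Trade-off

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of choosing $K$ connected nodes of an $n$-node graph to maximize a monotone submodular function that is additive on sets at least $h$ hops apart. The best published ratio in terms of $h$ is $\frac{1-1/e}{2h+2}$. Using a recent orienteering algorithm as a subroutine, we obtain the ratio $\Omega(1/\log h)$ in polynomial time, with an exponent independent of $h$. We prove that polynomially many value queries cannot give more than $O(\log\log h/\log h)$. For time $n^{O(\tau)}$ with $\ln^3h\le\tau\le h$, we close this gap: the optimal ratio in the value oracle model is $\Theta(\log\tau/\log h)$. When $\ln\ln h\ll\ln\tau\ll\ln h$, it is $(2+o(1))\ln\tau/\ln h$. On square grids with $h\le\exp((\ln n)^{1/4})$, the optimal polynomial-time ratio in this model is $\Theta(\min\{1,\log\log n/\log h\})$. The algorithms are deterministic. The impossibility results hold for randomized algorithms and need no complexity assumption.**

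***Index Terms*—Submodular function maximization, connectivity constraint, $h$-hop independence, approximation algorithms, query complexity.**

## I. INTRODUCTION

Suppose that $K$ unmanned aerial vehicles (UAVs) or sensors must be placed so that they form a connected network and serve as much demand as possible. The candidate locations and their communication links form a graph $G$. The demand served from a set $S$ of locations is usually a monotone submodular function $f(S)$.

Devices that are far apart do not compete for demand. Xu et al. [2] and Wang et al. [1] model this by assuming that $f(A\cup B)=f(A)+f(B)$ whenever $A$ and $B$ are at least $h$ hops apart. They obtain the ratios $\frac{1-1/e}{2h+3}$ and $\frac{1-1/e}{2h+2}$, respectively. In their UAV model $h\le4$, but $h$ grows when a device serves a region much wider than its communication range. For example, if each chosen node serves all nodes within $\ell$ hops, then $h=2\ell+1$.

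Both ratios lose a factor linear in $h$, because each valuable node may need its own path of $h-1$ edges. We ask how much of this loss is necessary, and how the answer depends on the running time.

### A. Novelty

Three ingredients give the answer.

The first is a reduction from any budget $K$ to budgets comparable to $h$. We assign profits to connected *pieces* rather than to nodes, and charge each piece a fixed fee for its connection. A factor $\alpha$ for small budgets becomes a factor $\alpha+O(\sqrt\alpha)$ for all budgets, so even the leading constant is preserved.

The second is a recursive algorithm for small budgets. Its approximation factor grows by about $1/2$ per level, compared with $1$ for the usual recursive greedy algorithm [7].

The third is a family of instances on which every algorithm with few queries loses the same $1/2$ per level. Section VII credits the earlier ideas behind each ingredient.

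### B. Contributions

For $h\ge2$ and functions given by a value oracle, we prove the following.

1. **Polynomial time.** The ratio $\Omega(1/\log h)$ is achievable, using the algorithm of [4] as a subroutine. No algorithm with a fixed polynomial number of queries exceeds $O(\log\log h/\log h)$ as $h\to\infty$ (Theorems 3 and 4).
2. **Time $n^{O(\tau)}$.** For $\max\{2,\ln^3h\}\le\tau\le h$, the optimal ratio is $\Theta(\log\tau/\log h)$. If $\ln\ln h=o(\ln\tau)$ and $\ln\tau=o(\ln h)$ as $h\to\infty$, it equals
$$(2+o(1))\frac{\ln\tau}{\ln h}$$
(Theorems 3 and 4). In particular, an exponent $h^{\Omega(1)}$ is necessary and sufficient for a ratio independent of $h$.
3. **Square grids.** For $h\le\exp((\ln n)^{1/4})$, the optimal polynomial-time ratio is $\Theta(\min\{1,\log\log n/\log h\})$ (Theorem 5).

A factor $\log\log h$ remains open in item 1. The results concern growing $h$, and our explicit constants do not improve on [1] for $h\le4$.

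Section II gives preliminaries. Sections III and IV treat small and large budgets. Section V proves the impossibility result, and Section VI treats grids. Section VII discusses related work, and Section VIII concludes.

## II. PRELIMINARIES

### A. System Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. A node set is *connected* if it induces a connected subgraph. The value of a tree or a walk is the value of its node set.

Every monotone submodular function $g$ below satisfies $g(\emptyset)=0$, and is therefore subadditive. We write $g(A\mid B)=g(A\cup B)-g(B)$. This quantity is monotone and submodular in $A$, and nonincreasing in $B$.

### B. Problem Definition

A function $f$ is *$h$-hop independent* if $f(A\cup B)=f(A)+f(B)$ whenever every path between $A$ and $B$ has at least $h$ edges.

The input consists of $G$, integers $h\ge2$ and $1\le K\le n$, and an $h$-hop independent monotone submodular function $f:2^V\to\mathbb Z^{\ge0}$. We seek a connected set of $K$ nodes with maximum value. Let $S^*$ be an optimal set and $OPT=f(S^*)$. It suffices to return at most $K$ connected nodes, since such a set can be extended.

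The function is accessed only by value queries, whose answers have polynomially many bits. The ratio of a randomized algorithm refers to its expected value.

### C. Two Related Problems

We use known algorithms for the Quota Steiner Tree problem and for submodular orienteering.

*Fact 1 ([5], [6]):* Given a connected graph with nonnegative integer node weights and an attainable integer quota, one can find a tree whose weight reaches the quota and which has at most twice the minimum possible number of edges. The algorithm is deterministic, and its time is polynomial in the input size and the quota.

*Fact 2 ([4, Theorem 3(i)]):* Given a graph, a monotone submodular function $g$, nodes $u,v$, a length bound and an integer $k\ge2$, a deterministic polynomial-time algorithm finds a $u$–$v$ walk within the bound, if one exists. Its value is at least $W/O(\log k)$, where $W$ is the largest value of a set of at most $k$ nodes lying on one such walk.

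Fact 2 is used only in Theorem 3(i).

### D. Two Elementary Tools

*Lemma 1:* Let $d\ge1$ be an integer. The edges of a tree with $m\ge1$ edges can be partitioned into $q\le\lceil m/d\rceil$ subtrees, each with at most $2d-1$ edges. Their numbers of nodes sum to $m+q$.

*Proof:* This is standard. Root the tree. While at least $d$ edges remain, take a deepest node with at least $d$ edges below it. Each branch at this node has at most $d$ edges. Remove branches until at least $d$ edges have been removed. They form a subtree with at most $2d-1$ edges. Any edges left at the end form one more subtree. Thus $(q-1)d<m$. The last claim holds because a tree has one more node than edges. ■

We also use the following form of the inequality $\tanh(z/2)\le z/2$:
$$1-e^{-z}\le\psi(z):=\frac{z}{1+z/2}\qquad(z\ge0).\tag{1}$$
The function $\psi$ is concave, and $1/\psi(z)=1/z+1/2$.

## III. APPROXIMATION ALGORITHM WITH A SMALL BUDGET

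In this section we maximize an arbitrary monotone submodular function over connected sets of at most $k$ nodes. Fix integers $t\ge2$ and $H\ge1$ with $t^H\ge k$.

### A. Basic Idea of the Algorithm

We split the optimal tree into at most $2t$ subtrees, guess where they meet, and solve each subproblem recursively. Committing to one solution for each subproblem in turn would add $1$ to the approximation factor at every level. Instead, we compute $H$ alternatives for each subproblem, each against a random selection of the alternatives computed earlier. This asymptotically halves the loss.

### B. Approximation Algorithm

A call has a level $j$, a function $g$, a nonempty set $Z$ of required nodes, and an integer budget $0\le m\le t^j$. A *candidate* is a tree that contains $Z$ and has at most $m$ edges. For $j\ge1$, a *plan* is a list $(Z_1,m_1),\dots,(Z_q,m_q)$ with $1\le q\le2t$ such that:

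- the sets $Z_i$ are nonempty, their union contains $Z$, and their intersection graph is connected;
- $\sum_i|Z_i|\le|Z|+4t$;
- the integers $m_i$ satisfy $0\le m_i\le t^{j-1}$ and $\sum_i m_i\le m$.

For each plan we fill a $q\times H$ table with trees $P_{i,c}$. Let $\chi$ be uniformly distributed on $\{1,\dots,H\}^q$. Let $U(\chi)$ be the union of those entries $P_{i,\chi(i)}$ that have been filled so far.

**Algorithm 1** $\mathrm{Rec}(j,g,Z,m)$

1. If $j=0$, return a best candidate by enumeration, or fail if there is none.
2. For each plan, start with an empty table. For $c=1,\dots,H$, and within this loop for $i=1,\dots,q$, define
$$g_{i,c}(X)=\mathbb E\big[\,g(X\mid U(\chi))\ \big|\ \chi(i)=c\,\big]$$
and set $P_{i,c}=\mathrm{Rec}(j-1,g_{i,c},Z_i,m_i)$. Discard the plan if a call fails.
3. Over all completed tables and all $\chi$, choose the union $U(\chi)$ with the largest value, and return a spanning tree of it. Fail if no table was completed.

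Each $g_{i,c}$ is monotone and submodular, and is evaluated exactly by enumerating $\chi$. For every $v\in V$, we run $\mathrm{Rec}(H,g,\{v\},k-1)$ inside the ball of radius $k$ around $v$. We keep the best result.

### C. Algorithm Analysis

Define $\rho_0=1$ and $\rho_j=1-(1+\rho_{j-1}/H)^{-H}$.

*Lemma 2:* Every tree returned by $\mathrm{Rec}(j,g,Z,m)$ is a candidate. If $T$ is any candidate, the call succeeds and returns a tree of value at least $\rho_jg(T)$.

*Proof:* We use induction on $j$. The case $j=0$ is immediate. In a completed table, $P_{i,\chi(i)}$ contains $Z_i$ and has at most $m_i$ edges. By the definition of a plan, $U(\chi)$ is connected, contains $Z$, and has at most $m$ edges.

Apply Lemma 1 to $T$ with $d=\lceil t^{j-1}/2\rceil$. This gives $q\le2t$ subtrees $T_i$, each with at most $t^{j-1}$ edges. If $T$ is a single node, take $T_1=T$. Let $Y$ be the set of nodes lying in more than one subtree, so that $|Y|\le q-1$. Put $Z_i=(Z\cup Y)\cap V(T_i)$ and $m_i=|E(T_i)|$. Then
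$$\sum_i|Z_i|=|Z\cup Y|+q-1\le|Z|+4t,$$
and these pairs form a plan. No call for this plan fails, because $T_i$ is a candidate for row $i$.

Let $U_c(\chi)$ be the union after $c$ columns are filled, and let $\Phi_c=\mathbb E\,g(U_c(\chi))$. Filling entry $(i,c)$ increases $\mathbb E\,g(U(\chi))$ by
$$\frac1Hg_{i,c}(P_{i,c})\ge\frac{\rho_{j-1}}Hg_{i,c}(T_i).$$
When $g_{i,c}$ is defined, entry $(i,c)$ is empty. The union in its definition therefore uses only the other rows. It is contained in $U_c(\chi)$ for every value of $\chi(i)$. Hence $g_{i,c}(T_i)\ge\mathbb E\,g(T_i\mid U_c(\chi))$. Summing over $i$ gives
$$\Phi_c-\Phi_{c-1}\ge\frac{\rho_{j-1}}H\,\mathbb E\,g(T\mid U_c(\chi))\ge\frac{\rho_{j-1}}H\big(g(T)-\Phi_c\big).$$
Thus $g(T)-\Phi_c\le(g(T)-\Phi_{c-1})/(1+\rho_{j-1}/H)$. Since $\Phi_0=0$, we get $\Phi_H\ge\rho_jg(T)$. The best $\chi$ attains at least this average. ■

*Theorem 1:* Let $k\le n$ and $t^H\ge k$, and suppose that every ball of radius $k$ has at most $b$ nodes. For any monotone submodular function, one can find a connected set of at most $k$ nodes whose value is within a factor
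$$\tfrac12\big(H+\ln(H+1)+3\big)$$
of the best such set, in deterministic time $n^{O(1)}b^{O(tH^2)}$.

*Proof:* By Lemma 2, the factor is at most $1/\rho_H$. Write $\rho=\rho_{j-1}$ and $\kappa=\frac{H-1}{2H}$. Since $(1+\rho/H)^H\ge1+\rho+\kappa\rho^2$,
$$\frac1{\rho_j}\le1+\frac1{\rho(1+\kappa\rho)}\le1+\frac1\rho-\kappa+\kappa^2\rho\le\frac1\rho+\frac12+\frac1{2H}+\frac\rho4.\tag{2}$$
Also $\rho_j\le1-e^{-\rho}\le\psi(\rho)$. By induction this gives $\rho_{j-1}\le2/(j+1)$. Summing (2) over $j=1,\dots,H$ proves the stated factor.

For the time bound, we may assume $k\ge2$ and reduce $t$ and $H$ so that $t,H\le k\le b$. Every required set has at most $1+4tH$ nodes, so each call has $b^{O(tH)}$ plans. Each plan makes at most $2tH$ calls and examines at most $H^{2t}$ vectors $\chi$. One query to $g_{i,c}$ takes at most $2H^{2t}$ queries to $g$. Multiplying over the $H$ levels proves the bound. ■

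## IV. APPROXIMATION ALGORITHM WITH A LARGE BUDGET

Fix integers $\alpha\ge1$ and $C\ge40$. Suppose that a subroutine $\mathcal A(g,k)$ is available for all monotone submodular $g$ and all $k\le\min\{n,C^3h\}$. It returns a connected set of at most $k$ nodes whose value is within a factor $\alpha$ of the best such set.

If $K\le C^3h$, we call $\mathcal A(f,K)$. From now on assume $K>C^3h$.

### A. Basic Idea of the Algorithm

We collect connected pieces whose marginal value is at least $\theta$ per node, after a fee of $Ch$ nodes per piece. When the subroutine finds no more such pieces, little of the value of $S^*$ can remain uncollected relative to $\alpha\theta K$. By $h$-hop independence, the pieces near $S^*$ must then have large total profit.

The fee ensures that a tree with $O(K)$ edges reaches pieces of total profit $C\theta K$. We keep only a $1/C$ fraction of a tour of this tree. The connections then use $O(K/C)$ nodes, and the rest of the budget is available for pieces.

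### B. Approximation Algorithm

Put
$$s=Ch,\qquad d=C^2h,\qquad\beta=(1+4/C)\alpha+2C,\qquad\mu=\max_vf(\{v\}).$$
Then $d<K/C$ and $\mu\le OPT\le K\mu$. We may assume $\mu>0$.

**Algorithm 2**

For each $\theta=\frac{j\mu}{CK\beta}$ with $j=C,C+1,\dots,CK$, perform the following steps. Return the best set found.

1. Start with $U=\emptyset$. Compute $P=\mathcal A(f(\cdot\mid U),k)$ for $k=1,\dots,2d$. If some result satisfies $f(P\mid U)\ge\theta(|P|+s)$, record it as the next *piece* $P_i$, with *profit* $p_i=f(P_i\mid U)$, and add it to $U$. Repeat until no result qualifies.
2. Form a graph $G^+$ from $G$ by adding, for each piece $P_i$, a node $z_i$ adjacent to all nodes of $P_i$. Give $z_i$ the weight $a_i=\lfloor p_i/\theta\rfloor$, and give the original nodes weight zero.
3. If $\sum_i a_i<CK$, skip this $\theta$. Otherwise apply Fact 1 to $G^+$ with quota $CK$.
4. Take a depth-first walk visiting all nodes of the resulting tree. Cut its sequence of node occurrences into $C$ subwalks whose lengths differ by at most one. Choose a subwalk whose distinct nodes have the largest total weight.
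5. Replace each $z_i$ on this subwalk by $P_i$. Take the longest prefix of the subwalk for which the resulting node set $S$ has at most $K$ nodes.

### C. Algorithm Analysis

We first check feasibility, and then bound the value.

*Lemma 3:* Every set $S$ produced in Step 5 is nonempty and connected, and has at most $K$ nodes.

*Proof:* Each occurrence on the subwalk is replaced by a connected set of at most $2d\le K$ nodes. The sets replacing consecutive occurrences intersect or are adjacent in $G$. Step 5 enforces the size bound. ■

Step 1 guarantees $a_i\ge|P_i|+s$. By submodularity, every index set $J$ satisfies
$$f\Big(\bigcup_{i\in J}P_i\Big)\ge\sum_{i\in J}p_i\ge\theta\sum_{i\in J}a_i.\tag{3}$$
Fix the trial with $j=\lfloor C\cdot OPT/\mu\rfloor$. In this trial,
$$(1-1/C)\,OPT\le\theta K\beta\le OPT.\tag{4}$$

*Lemma 4:* In this trial, $G^+$ contains a tree with weight at least $CK$ and at most $3K$ edges.

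*Proof:* Let $U$ be the union of all pieces. Apply Lemma 1 with parameter $d$ to a spanning tree of $S^*$. We obtain $q\le2K/d$ connected sets $O_1,\dots,O_q$, each with at most $2d$ nodes, and
$$\sum_l(|O_l|+s)=K-1+q(1+s)\le(1+4/C)K.$$
In the last round of Step 1, the result for $k=|O_l|$ was rejected. Therefore $f(O_l\mid U)<\alpha\theta(|O_l|+s)$. By subadditivity,
$$f(S^*\mid U)\le(1+4/C)\alpha\theta K.\tag{5}$$

Call a piece *near* if it is within $h-1$ hops of $S^*$, and *far* otherwise. Let $U'$ be the union of the far pieces. By $h$-hop independence and (3),
$$f(S^*\cup U)\ge f(S^*\cup U')=OPT+f(U')\ge OPT+\sum_{\text{far}}p_i.$$
Since $f(U)$ is the sum of all profits, (4) and (5) give
$$\sum_{\text{near}}p_i\ge OPT-f(S^*\mid U)\ge2C\theta K.$$
As $a_i\ge p_i/(2\theta)$, the near pieces have total weight at least $CK$. Each has weight at least $Ch$, so at most $\lceil K/h\rceil$ of them suffice to reach $CK$.

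Join each corresponding $z_i$ to $S^*$ by a path of at most $h$ edges. Together with a spanning tree of $S^*$, this uses at most $K-1+h\lceil K/h\rceil\le3K$ edges. ■

*Theorem 2:* Given the subroutine $\mathcal A$, the problem admits, for every $K$, the approximation ratio
$$\frac{1-20/C}{\alpha+2C}$$
with polynomially many calls to $\mathcal A$ and polynomial additional time.

*Proof:* The case $K\le C^3h$ is immediate. Otherwise consider the trial fixed above. By Lemma 4 and Fact 1, Step 3 finds a tree with at most $6K$ edges. Its depth-first walk needs at most $12K$ node occurrences. The subwalk chosen in Step 4 thus has weight at least $K$ and at most $\lceil12K/C\rceil\le13K/C$ occurrences.

Let $J$ index the pieces used in Step 5. If the entire subwalk is used, then $\sum_{i\in J}a_i\ge K$. Otherwise $|S|>K-2d>K-2K/C$. At most $13K/C$ nodes of $S$ lie outside the pieces in $J$, so
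$$\sum_{i\in J}a_i\ge\sum_{i\in J}|P_i|\ge(1-15/C)K.$$
In both cases, (3) and (4) give
$$f(S)\ge(1-15/C)\theta K\ge\frac{1-16/C}{\beta}\,OPT.$$
The ratio follows from $\beta\le(1+4/C)(\alpha+2C)$.

There are at most $CK\le n^2$ trials. Each piece has positive marginal value and so adds a new node to $U$. Each trial therefore has at most $n$ pieces, and the time bound follows. ■

*Theorem 3:* The problem admits the following deterministic algorithms.

(i) A ratio $\Omega(1/\log h)$ in time $n^{O(1)}$, with an exponent independent of $h$.

(ii) A ratio $\Omega(\log\tau/\log h)$ in time $n^{O(\tau)}$, for $\max\{2,\ln^3h\}\le\tau\le h$. If $\ln\ln h=o(\ln\tau)$ and $\ln\tau=o(\ln h)$ as $h\to\infty$, the ratio is at least $(2-o(1))\ln\tau/\ln h$.

*Proof:* (i) The case $k=1$ of the subroutine is trivial. For $k\ge2$, a tour of a tree with at most $k$ nodes splits into two walks, each with at most $k-1$ edges. One of them has at least half the value of the tree. Applying Fact 2 with length bound $k-1$ to all pairs of endpoints thus gives a subroutine with factor $O(\log k)$. Apply Theorem 2 with $C=40$.

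(ii) Put $\lambda=\ln h/\ln\tau\ge1$ and
$$C=40+\lceil\sqrt\lambda\rceil,\qquad t=1+\Big\lceil\frac{\tau}{\ln^2h}\Big\rceil,\qquad H=\Big\lceil\frac{\ln(C^3h)}{\ln t}\Big\rceil.$$
Use Theorem 1 as the subroutine, rounding its factor up to an integer $\alpha$. Since $H=O(\ln h)$, we have $tH^2=O(\tau)$. Since $t\ge\tau^{1/3}$, we have $H=O(\lambda)$. Theorem 2 gives the ratio $\Omega(1/\lambda)$.

Under the additional assumptions, $\lambda\to\infty$ and $H=(1+o(1))\lambda$. Then $C\to\infty$ and $\alpha+2C=(\frac12+o(1))\lambda$, as required. ■

## V. LIMITS ON THE APPROXIMATION RATIO

### A. Basic Idea

We define a function on the leaves of a rooted tree. At each internal node, $t$ hidden children combine almost without overlap. Other choices of children combine through the map $z\mapsto1-e^{-z}$, which adds at least $1/2$ to the reciprocal of the value by (1). A query is very unlikely to detect the hidden children. Finally, we embed the tree so that all levels of the hidden solution cost the same. An algorithm then cannot compensate by buying many extra nodes at most levels.

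### B. The Hard Functions

Fix $0<\varepsilon\le1/2$ and positive integers $H,t,r,w$, where $r$ divides $t$ and $w\ge\varepsilon^{-4}$. Take a complete $wt$-ary tree of depth $H$. Divide the children of each internal node into $t/r$ *blocks*, each consisting of $w$ *rows* of $r$ children.

Independently in every block, *mark* a uniformly random row. Each internal node then has $t$ marked children. A node is *planted* if all nodes on its path from the root, other than the root, are marked. Let $O$ be the set of the $t^H$ planted leaves.

Define
$$\gamma(x)=\begin{cases}e^{-x},&0\le x\le\varepsilon,\\ \max\{0,\ e^{-\varepsilon}(1+\varepsilon-x)\},&x>\varepsilon.\end{cases}$$
This function is nonnegative, nonincreasing and convex. It satisfies $\gamma(x)\le e^{-x}$ and $\gamma(x)\le\max\{0,1+\varepsilon-x\}$.

The leaves will be distinct nodes of an $n$-node graph. For a leaf $u$, let $F_u(S)=F_u^0(S)$ be $1$ if $u\in S$, and $0$ otherwise. For an internal node $u$, with sums taken over its children $c$, define
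$$F_u=\min\{1-\varepsilon,\ 1-\gamma(x_u)e^{-y_u}\},\qquad x_u=\frac1t\sum_{c\text{ marked}}F_c,\quad y_u=\frac1t\sum_{c\text{ unmarked}}F_c,$$
$$F_u^0=\min\{1-\varepsilon,\ 1-e^{-z_u}\},\qquad z_u=\frac1t\sum_cF_c^0.$$
Let $F$ and $F^0$ be the functions at the root. Note that $F^0$ does not depend on the marks.

*Lemma 5:* The functions $F$ and $F^0$ are monotone and submodular, and $F(O)\ge1-H\varepsilon$.

*Proof:* By induction, $x_u$ and $y_u$ are monotone and submodular. Hence $\gamma(x_u)$ and $e^{-y_u}$ are nonnegative, nonincreasing, supermodular set functions. Their product has the same three properties. One minus the product is therefore monotone and submodular, and truncation preserves this. The argument for $F^0$ is the same.

If all marked children of $u$ have value at least $1-\eta$, then $\gamma(x_u)\le\eta+\varepsilon$. Thus $F_u\ge1-\eta-\varepsilon$. Apply this at the planted nodes, starting from the leaves. ■

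*Lemma 6:* For every fixed set $S$,
$$\Pr[F(S)\ne F^0(S)]\le\delta:=n\,w^{-\varepsilon t/(2r)}.$$

*Proof:* Call an internal node $u$ *bad* if $z_u(S)<\ln(1/\varepsilon)$ and $\sum_{c\text{ marked}}F_c^0(S)>\varepsilon t$.

If no node is bad, then $F_u(S)=F_u^0(S)$ for all $u$, by induction from the leaves. Indeed, if $z_u\ge\ln(1/\varepsilon)$, both values equal $1-\varepsilon$, because $\gamma(x)\le e^{-x}$. Otherwise $x_u\le\varepsilon$, so $\gamma(x_u)=e^{-x_u}$.

Fix $u$ with $z_u(S)<\ln(1/\varepsilon)$. The variable $X=\frac1r\sum_{c\text{ marked}}F_c^0(S)$ is a sum of independent variables in $[0,1]$, one per block. Its mean is at most $\nu=t\ln(1/\varepsilon)/(wr)$. Put $a=\varepsilon t/r$. The Chernoff bound and the inequality $e\ln(1/\varepsilon)\le1/\varepsilon$ give
$$\Pr[X\ge a]\le(e\nu/a)^a\le(\varepsilon^2w)^{-a}\le w^{-a/2}.$$
There are fewer internal nodes than leaves, so a union bound completes the proof. ■

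For a set $S$, let $N_j$ be the number of depth-$j$ nodes whose subtree has a leaf in $S$. Put $m_j=N_j/t^j$.

*Lemma 7:* Every set $S$ satisfies $F^0(S)\le\frac2{H^2}\sum_{j=1}^Hm_j$.

*Proof:* We may assume that $S$ contains a leaf. Let $A_j=t^{-j}\sum_uF_u^0(S)$, where $u$ ranges over the nodes of depth $j$. Then $A_0=F^0(S)$ and $A_H=m_H$.

For $j<H$, exactly $N_j$ nodes of depth $j$ have $z_u>0$, and their average $z_u$ is $A_{j+1}/m_j$. By (1) and concavity, $A_j\le m_j\psi(A_{j+1}/m_j)$. Equivalently,
$$\frac1{A_j}\ge\frac1{A_{j+1}}+\frac1{2m_j}.$$
Summing and applying the Cauchy–Schwarz inequality gives
$$\frac1{A_0}\ge\sum_{j=1}^H\frac1{2m_j}\ge\frac{H^2}{2\sum_{j=1}^Hm_j}.$$
This proves the lemma. ■

*Lemma 8:* Suppose that the leaves are pairwise fewer than $h$ hops apart. Suppose also that, for every marking, some feasible set contains $O$, and that $F^0(S)\le\xi$ for all feasible $S$. If $H\varepsilon<1$, then every randomized algorithm making at most $Q$ queries has approximation ratio at most
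$$\frac{\xi+1/n+(Q+1)\delta}{1-H\varepsilon}.$$

*Proof:* We first make the values integral. If $S$ contains $k$ leaves, put
$$f(S)=\lfloor n^3F(S)\rfloor+k(2n-k),$$
and define $f^0$ from $F^0$ in the same way. Rounding changes a second difference by less than $2$. The added term is increasing for $k\le n$ and has second difference $-2$. Hence $f$ and $f^0$ are monotone and submodular. Moreover $F\le f/n^3\le F+1/n$.

Both functions depend only on the leaves in $S$. Of two sets at least $h$ hops apart, at most one contains a leaf. Both functions are therefore $h$-hop independent.

Fix the algorithm's random bits and run it on $f^0$. Its queries and output are at most $Q+1$ sets that do not depend on the marks. By Lemma 6, with probability at least $1-(Q+1)\delta$, we have $F=F^0$ on all these sets. In that event, the run on $f$ is identical.

The expected output value on $f$ is thus at most $n^3(\xi+1/n+(Q+1)\delta)$. The same bound holds for some fixed marking. For that marking, $OPT\ge n^3(1-H\varepsilon)$ by Lemma 5. ■

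### C. Ratio Analysis

*Theorem 4:* Fix $h\ge3$ and $\tau\ge1$. Put $t=\lceil5\tau\ln^3h\rceil$ and $H=\lfloor\ln h/\ln t\rfloor$. If $H\ge3$, then every randomized algorithm making $O(n^\tau)$ value queries has approximation ratio less than $\frac2{H-2}$. This holds even on trees, and even if the constant in the query bound depends on $h$.

*Proof:* Take $r=1$ and $\varepsilon=1/H^2$, and let $w\to\infty$. Obtain $G$ from the rooted tree by replacing each edge between depths $j-1$ and $j$ by a path of $t^{H-j}$ edges. Since $t\ge5$, the diameter of $G$ is less than $4t^{H-1}<t^H\le h$.

Set $K=Ht^H+1$. The paths leading to planted nodes have $\sum_jt^jt^{H-j}=Ht^H$ edges in total. They form a feasible set containing $O$.

Any feasible $S$, together with its path to the root, spans a subtree with at most $(H+1)t^H$ edges. This subtree contains $N_j$ complete paths at level $j$. Hence $\sum_{j=1}^Hm_j\le H+1$, and Lemma 7 allows $\xi=2(H+1)/H^2$.

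We have $n=\Theta(w^H)$. Also $\varepsilon t/2\ge\frac52\tau H$, because $H\le\ln h$. Therefore
$$(Q+1)\delta=O\big(w^{(\tau+1)H-5\tau H/2}\big)\to0.$$
By Lemma 8, the ratio is at most $\frac{2(H+1)}{H(H-1)}<\frac2{H-2}$. ■

Using the trivial bound $1$ when $H<3$, Theorem 4 limits the ratio to
$$O\Big(\frac{\log(2\tau\ln h)}{\log h}\Big).$$
For fixed $\tau$, this is $O(\log\log h/\log h)$. For $\tau\ge\max\{2,\ln^3h\}$, it is $O(\log\tau/\log h)$.

If $\ln\ln h=o(\ln\tau)$ and $\ln\tau=o(\ln h)$, then $H=(1+o(1))\ln h/\ln\tau$. The limit is then $(2+o(1))\ln\tau/\ln h$. Multiplying $\tau$ by a constant changes none of these expressions. Together with Theorem 3, this proves items 1 and 2 of Section I-B.

## VI. TIGHT POLYNOMIAL-TIME RATIO ON SQUARE GRIDS

Candidate locations are often arranged in a grid. Balls in a grid are small, which speeds up Algorithm 1. The hard functions can nevertheless be embedded in it.

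*Theorem 5:* Let $G$ be the $\sqrt n\times\sqrt n$ grid, with $n$ sufficiently large.

(i) For $2\le h\le\exp((\ln n)^{1/4})$, there is a deterministic polynomial-time algorithm with ratio $\Omega(\min\{1,\log\log n/\log h\})$.

(ii) For $2\le h\le\sqrt n$, every randomized algorithm making polynomially many value queries has ratio $O(\log\log n/\log h)$.

*Proof:* (i) Take $C=40$, $t=\lfloor(\ln n)^{1/4}\rfloor$ and $H=\lceil\log_t(C^3h)\rceil$. The balls in Theorem 1 have $b=O(h^2)$ nodes, so
$$b^{O(tH^2)}=\exp(O(t\ln^3h))=n^{O(1)}.$$
Since $H=O(1+\log h/\log\log n)$, Theorem 2 gives the claim.

(ii) Take $w=r=\lceil\ln^5n\rceil$, $t=w^3$ and $H=\lfloor\log_t(h/4)\rfloor$. If $H<1$, then $\log h=O(\log\log n)$ and the claim is trivial. Otherwise let $\varepsilon=1/(2H)$. For large $n$, we have $w\ge\varepsilon^{-4}$ and $\delta\le nw^{-w}=n^{-\omega(1)}$.

*Embedding.* Put $\sigma_j=8t^{H-j}$, and place the root at the corner $(0,0)$. If a node of depth $j-1$ is at position $x$, place its $w^4$ children at
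$$x+\sigma_j(i,i'),\qquad0\le i,i'<w^2.$$
The blocks are the $w\times w$ subarrays that tile this array, and their rows are horizontal.

For a node $u$ of depth $j$, let $D_u$ and $D_u'$ be the open $\ell_\infty$-balls around it of radii $\sigma_j/2$ and $\sigma_j/4$. The balls $D_c$ of its children are disjoint. They lie in $D_u'$, because $w^2\sigma_{j+1}=\sigma_j/w\le\sigma_j/4$. Consequently, the rings $D_u\setminus D_u'$ are pairwise disjoint over all nodes and depths.

The leaves are distinct, and their coordinates lie in $[0,2t^H)$. They therefore belong to the grid and are fewer than $4t^H\le h$ hops apart.

*The planted solution.* A node of depth $j-1$ can be joined to its marked children by the bottom side of their array, the left sides of its $w$ columns of blocks, and the $w^2$ marked rows. These have at most $(w^2+2w^3)\sigma_j\le3t\sigma_j$ edges. Summing over all planted internal nodes gives at most $24Ht^H$ edges. Set $K=24Ht^H+1$, which is at most $16t^{2H}\le n$. Some feasible set then contains $O$.

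*Other solutions.* Let $S$ be feasible. If $N_j\ge2$, then $S$ crosses the ring of each of the $N_j$ nodes counted at depth $j$. It has at least $\sigma_j/4=2t^{H-j}$ nodes in each such ring. If $N_j\le1$, then $m_j\le t^{-j}$. Since the rings are disjoint,
$$\sum_{j=1}^Hm_j\le\frac K{2t^H}+1\le12H+2.$$
Lemma 7 gives $F^0(S)\le28/H$. By Lemma 8, the ratio is $O(1/H)=O(\log\log n/\log h)$. ■

Thus, on square grids with $h\le\sqrt n$, a constant ratio is achievable in polynomial time in the value oracle model exactly when $h\le(\log n)^{O(1)}$.

## VII. RELATED WORK

Khuller, Purohit and Sarpatwar [3] introduced the approach of assigning greedy profits, bounding the profit near an optimal solution, and solving a quota problem. Xu et al. [2] and Wang et al. [1] developed it for $h$-hop independent functions. The division into near and far pieces in Lemma 4 follows this line. Krause et al. [16] earlier used a related locality assumption to obtain bicriteria guarantees for sensor placement.

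Cervenjak et al. [11] add subtrees greedily to turn a guarantee in terms of $K$ into one in terms of the radius of the optimal tree, at a constant-factor loss. Their subtrees all attach to one guessed center. Algorithm 2 also adds subtrees greedily, but it allows any radius and preserves the leading constant.

For unrestricted monotone submodular functions, Chekuri and Pál [7] gave the recursive greedy algorithm, including a higher-arity version with factor $O(\log_tK)$. Recursions on trees with required boundary nodes appear in [8], [9]. The table of alternatives in Algorithm 1 is the TabularGreedy technique of Streeter, Golovin and Krause [10]. We apply it at every level of the recursion. Belgi and Nutov [4], building on Hajiaghayi and Yun [15], recently obtained a logarithmic factor for submodular orienteering in polynomial time. Applied directly, their result gives $\Omega(1/\log K)$ for our problem, which tends to zero with $K$ even when $h$ is fixed.

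Trees with equally expensive levels come from the integrality gap and hardness constructions for Group Steiner Tree [12], [13]. Hiding a good solution by perturbing a symmetric function follows Mirrokni, Schapira and Vondrák [14]. Conditional hardness of order $\log n/\log\log n$ is known for submodular orienteering through [9]; see [17, Theorem 28]. Theorem 4 concerns value queries instead. It is unconditional, tracks the exponent of the running time, and identifies the leading constant.

## VIII. CONCLUSION

The linear loss in $h$ in connected submodular function maximization can be reduced to a logarithmic loss in polynomial time. In the value oracle model, this is optimal up to a factor $O(\log\log h)$. For time $n^{O(\tau)}$ with $\ln^3h\le\tau\le h$, we determined the optimal ratio up to a constant. When $\ln\ln h\ll\ln\tau\ll\ln h$, we determined it up to a factor $1+o(1)$. It remains open whether polynomial time suffices for the ratio $\Omega(\log\log h/\log h)$ on general graphs.

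## REFERENCES

[1] Z. Wang et al., "Approximation algorithm and applications for connected submodular function maximization problems," *IEEE Trans. Netw.*, vol. 33, no. 1, 2025.

[2] W. Xu et al., "An approximation algorithm for the h-hop independently submodular maximization problem and its applications," *IEEE/ACM Trans. Netw.*, vol. 31, no. 3, pp. 1216–1229, 2023.

[3] S. Khuller, M. Purohit, and K. K. Sarpatwar, "Analyzing the optimal neighborhood: Algorithms for partial and budgeted connected dominating set problems," *SIAM J. Discrete Math.*, vol. 34, no. 1, pp. 251–270, 2020.

[4] A. Belgi and Z. Nutov, "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[5] N. Garg, "Saving an epsilon: A 2-approximation for the k-MST problem in graphs," in *Proc. STOC*, 2005.

[6] D. S. Johnson, M. Minkoff, and S. Phillips, "The prize collecting Steiner tree problem: Theory and practice," in *Proc. SODA*, 2000.

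[7] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. FOCS*, 2005.

[8] R. Ghuge and V. Nagarajan, "Quasi-polynomial algorithms for submodular tree orienteering and directed network design problems," *Math. Oper. Res.*, 2022.

[9] F. Grandoni, B. Laekhanukit, and S. Li, "$O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm," in *Proc. STOC*, 2019.

[10] M. Streeter, D. Golovin, and A. Krause, "Online learning of assignments," in *Proc. NIPS*, 2009.

[11] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," in *Proc. AAMAS*, 2026, arXiv:2605.30053.

[12] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang, "Integrality ratio for group Steiner trees and directed Steiner trees," *SIAM J. Comput.*, vol. 36, no. 5, 2007.

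[13] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *Proc. STOC*, 2003.

[14] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *Proc. EC*, 2008.

[15] M. Hajiaghayi and C. Yun, "Tight approximation bounds for group Steiner tree and directed Steiner tree," arXiv:2612.22610, 2026.

[16] A. Krause, C. Guestrin, A. Gupta, and J. Kleinberg, "Near-optimal sensor placements: Maximizing information while minimizing communication cost," in *Proc. IPSN*, 2006.

[17] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, and R. Zenklusen, "Submodular maximization over bipartite perfect matchings and matroid intersection bases," arXiv:2609.21696, 2026.
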